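# THE SIZE OF EXCITATORY LINEAR NETWORKS THAT PREDICT MOTION BEHIND AN OCCLUDER

Claude

*Autonomous unpublished manuscript*

## Abstract

Burgi, Yuille and Grzywacz proposed that a hidden target is carried across an occluder by probability flowing through a lattice of cell columns. We determine, up to constant factors, how many cells per column this takes when the flow is linear, the columns are identical, and the weights are nonnegative and conserve activity. Suppose that targets of all directions, in a fixed band of speeds, must be followed for time $T$ to within a fixed distance of at least ten lattice spacings. With one update per unit time, order $T^{5/2}$ cells are necessary and sufficient. In continuous time the order is $T^{10/3}$. Longer connections improve neither bound, whereas signed weights reduce both to $O(T^2\log^2T)$. The two sharp bounds are cases of one formula in the time step, the connection range, and the tolerances along and across the motion. Normalization within columns is not covered.

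## 1 Introduction

Observers can integrate the trajectory of a dot across regions in which it is hidden (Watamaniuk and McKee 1995). Burgi, Yuille and Grzywacz (2000) explained this with a Bayesian filter whose prediction stage keeps running when measurements stop. They described two implementations. One is a positive linear network with long connections, updated once per frame. The other solves a Kolmogorov equation by nearest-neighbour interactions on a hexagonal lattice. In their simulations the prediction blurs behind the occluder, and they noted that a large enough occluder must defeat it.

Some of this blur comes from the prior. The rest comes from the lattice and remains even if the target moves in a perfectly straight line. Adding cells can reduce this second part. We ask how efficiently that can be done, allowing any wiring among the cells.

Earlier work treats pieces of the question.

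- With one cell per site, positive transport schemes are at most first-order accurate (Godunov 1959), and strongly anisotropic diffusion requires wide stencils (Motzkin and Wasow 1953; Reisinger 2016). The required width is governed by Diophantine approximation (Kocan 1995; Fehrenbach and Mirebeau 2014; Mirebeau 2016).
- With $q$ states, a continuous-time Markov clock has squared relative error at least $1/q$ (Aldous and Shepp 1987). Koza (2002) gave a related bound for periodic walks on a line.
- Zweck and Williams (2004) avoided lattice artefacts in a similar vision equation by changing the basis in which it is solved.

We know of no sharp result for a planar lattice with many cells per site. There the clock obstruction and the arithmetic obstruction interact, and cells might be shared among velocities.

The aim of this paper is to give that result. The costs of the two obstructions multiply, and sharing saves only a constant factor. The lower bound needs only a small fixed fraction of the activity to be on target, on average over time and velocity. The matching network keeps nearly all of it on target, at all times and for every velocity in the band. Our martingale argument develops that of Aldous and Shepp, and our use of short lattice vectors follows the work on stencils.

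Section 2 defines the networks and states the theorem. Section 3 constructs an optimal network. Section 4 develops the tools for the lower bound, which is proved in Section 5. Section 6 discusses its scope. The Appendix contains the lattice estimates and the signed construction.

## 2 The Theoretical Framework

### 2.1 Prediction Networks

Let $\Gamma$ be the hexagonal lattice, in which each site has six neighbours at distance 1. Each site carries a column with one cell of each of $M$ *types*. A network has a time step $\tau\in[0,1]$ and a range $R\in\{1,2,\dots,\infty\}$. For $\tau>0$ the activities are constant between updates and obey

$$
\alpha_j(x,t+\tau)=\sum_{i,z}w_{ij}(z)\,\alpha_i(x-z,t),\qquad \sum_{j,z}w_{ij}(z)=1. \tag{1}
$$

For $\tau=0$ the weights are summable rates and

$$
\partial_t\alpha_j(x,t)=\sum_{i,z}w_{ij}(z)\,\alpha_i(x-z,t)-\alpha_j(x,t)\sum_{i,z}w_{ji}(z). \tag{2}
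$$

In both cases $w_{ij}(z)=0$ for $|z|>R$. The network is *excitatory* if all weights are nonnegative.

An excitatory network started from a probability distribution describes the law of a Markov chain $(S_t,X_t)$, where $S_t$ is a type and $X_t$ is a site. We call this chain the *walker*. The class contains all positive, conservative, translation-invariant linear schemes for the drift and diffusion terms in the equation of Burgi *et al.* It omits their normalization term. A type may encode a velocity, a subpixel position, a clock reading, or anything else.

### 2.2 The Occlusion Task

A target disappears at the origin and moves along $tv$ for $0\le t\le T$. Its velocity lies in

$$V=\{v\in\mathbb R^2:\tfrac14\le |v|\le\tfrac12\}.$$

A random velocity always means a uniform point of $V$. Its direction is uniform and independent of its speed, and its speed has bounded density.

Write $y_\parallel,y_\perp$ for the components of $y$ along and across $v$. Given tolerances $a\ge b$, put

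$$\|y\|_v^2=(y_\parallel/a)^2+(y_\perp/b)^2 .$$

Allowing $a>b$ reflects the emphasis of Burgi *et al.* on direction over speed. The *score* of a network at $v$ is the supremum, over initial distributions, of

$$\frac1T\int_0^T\Pr\big(\|X_t-tv\|_v\le1\big)\,dt .$$

The measurement stage is thus allowed to know $v$ exactly and to prepare the best possible initial activity.

### 2.3 The Size Law

Define

$$
P_1=\Big(\frac{T}{b^2}\Big)^{1/3},\qquad P_2=\Big(\frac{\tau T}{ab}\Big)^{1/2},\qquad P=\max(P_1,P_2),
$$

$$
s=\max\Big\{\tau,\ \min\Big(R,\frac{a^2}{T}\Big)\Big\},\qquad Q=1+\frac Ps .
$$

**Theorem 1.** *For each $\varepsilon\in(0,\frac12)$ there are $c,C>0$, depending only on $\varepsilon$, such that the following holds for all $\tau$, all $R$, and all $10\le b\le a\le cT$.*

*(i) Every excitatory network whose score, averaged over $V$, is at least $\varepsilon$ has*
$$M\ge c\,Q\,T^2/(ab).$$

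*(ii) There is an excitatory network with*
$$M\le C\,Q\,T^2/(ab)$$
*such that, for every $v\in V$, some initial distribution in the column at the origin gives*
$$\Pr\big(\|X_t-tv\|_v\le1\text{ for all }t\le T\big)\ge1-\varepsilon .$$

The factor $T^2/(ab)$ counts the velocities that must be told apart. Each needs closed chains of types that take time about $P$ to traverse, and one type can account for time about $s$.

Below, $c$ and $C$ depend only on $\varepsilon$ and may change from line to line. By the hypothesis, we may take $T$ large and $a/T$ small in terms of $\varepsilon$.

### 2.4 Loops and Slips

A *loop* is a pair $(p,\ell)$, where $p\in\Gamma$ and $\ell$ is a positive multiple of $\tau$. If $\tau=0$, any $\ell>0$ is allowed. A loop records the displacement and duration between two visits to the same type. Its *slip* is $\xi=p-\ell v$.

The following lemma, proved in the Appendix, describes how small slips can be.

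**Lemma 1.** *Let $v$ be random. The following hold with an absolute constant $C$.*

*(a) The probability that some $p\in\Gamma$ has $0<|p|\le L$ and $|p_\perp|\le\delta$ is at most $CL\delta$.*

*(b) Let $\tau>0$ and $\delta\le\delta'\le L$. The probability that some loop has $p\ne0$, $\ell\le L$, $|\xi_\perp|\le\delta$ and $|\xi_\parallel|\le\delta'$ is at most $CL\delta\min(1,\delta'/\tau)$.*

*(c) Let $L\ge4$ and $0<\delta\le\delta'\le1$. Except with probability at most*
$$C\Big(\frac1{L\delta}+\frac{\tau}{L\delta\delta'}\Big),$$
*every closed rectangle with half-sides $\delta'$ along $v$ and $\delta$ across $v$ contains the slip of a loop with $L\le\ell\le3L$.*

## 3 The Implementation

We prove Theorem 1(ii). Repeating one loop would accumulate error linearly in time. We instead mix four loops at random, with probabilities that make the mean slip zero. Put $K=4000/\varepsilon$, and begin with a single velocity.

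**Choosing the loops.** For $L=20\cdot2^j\max(1,P)$, $j=0,1,\dots$, set

$$\delta=\min\Big(1,\,b\sqrt{\tfrac{L}{KT}}\Big),\qquad \delta'=\min\Big(1,\,a\sqrt{\tfrac{L}{KT}}\Big).$$

Consider the four rectangles with half-sides $(\delta',\delta)$ centred at $(\pm2\delta',\pm2\delta)$. Let $L(v)$ be the first $L$ for which each contains the slip of a loop with $L\le\ell\le3L$.

If $\delta=1$ this always holds, because every unit disc meets every translate of $\Gamma$. Otherwise Lemma 1(c) bounds the probability of failure by

$$CK\big[(P_1/L)^{3/2}+(P_2/L)^2\big]\le C\,2^{-3j/2}.$$

Summing over $j$ gives

$$\mathbb E\,L(v)\le C\max(1,P). \tag{3}$$

Fix $L=L(v)$. The four slips lie in the four open quadrants, so some convex combination of them is zero. We use its coefficients as the probabilities of the loops. Each slip satisfies

$$|\xi|\le3\sqrt2,\qquad \|\xi\|_v^2\le 18L/(KT). \tag{4}$$

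**Wiring a loop.** Write $p=m_1e+m_2e'$, where $e,e'$ are unit lattice vectors at $60^\circ$ and $m_1,m_2$ are nonnegative integers. Since $\ell\ge20$, the number $m=m_1+m_2$ satisfies $1\le m\le 2|p|/\sqrt3\le\ell$. The points

$$y_k=\lfloor km_1/m\rfloor e+(k-\lfloor km_1/m\rfloor)e',\qquad 0\le k\le m,$$

form a nearest-neighbour path from $0$ to $p$ with $|y_k-kp/m|\le1$.

Let $N=\lceil\ell/\max(\tau,s/K)\rceil$ and $\mu=\ell/N$. Because $\ell/\tau$ is an integer when $\tau>0$,

$$\tau\le\mu\le R,\qquad \mu-\tau\le a^2/(KT). \tag{5}$$

Put $x_k=y_{\lfloor km/N\rfloor}$ for $0\le k\le N$. Then $|x_k-kp/N|\le2$ and $|x_{k+1}-x_k|\le\lceil m/N\rceil\le R$.

Give the loop $N$ types, numbered $0,\dots,N-1$. The walker leaves type $k$ with probability $\tau/\mu$ per update, or at rate $1/\mu$ if $\tau=0$. On leaving, it moves by $x_{k+1}-x_k$ and enters the next type. At the start, and after finishing a loop, it enters the first type of an independently chosen loop. Each waiting time has mean $\mu$ and variance $\mu(\mu-\tau)$.

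The four loops use at most $4+12KL(v)/s$ types. If $P<1$, then $T<a^2$ and so $s\ge1$. Hence (3) shows that the mean number of types is at most $CQ$.

**Accuracy.** Let $t_k$ be the time of the $k$th transition, and let $\bar t_k$ be its mean given the sequence of loops. By (5), its conditional variance is at most $\bar t_ka^2/(KT)$. Kolmogorov's maximal inequality shows that, except with probability $200/K$,

$$|t_k-\bar t_k|\le a/10\qquad\text{whenever }\bar t_k\le2T .$$

At most $2T/L$ loops are completed in this range. Their slips are independent and centred. By (4) and the same inequality, all their partial sums have $\|\cdot\|_v\le1/10$, except with probability $3600/K$.

Assume that both events hold. After $k$ transitions the position is $\bar t_kv$, plus the sum of the completed slips, plus a vector of length at most $2+3\sqrt2<6.25$. The last transition with $\bar t_k\le2T$ occurs after time $T$. So for $t\le T$ with $t_k\le t<t_{k+1}$ we have $|t-\bar t_k|\le a/10+1+a/K$. Since $a\ge b\ge10$,

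$$\|X_t-tv\|_v\le0.625+0.1+\tfrac12(0.2+1/K)<0.9 .$$

**All velocities.** Divide $V$ into polar boxes of radial width at most $a/(100T)$, angular width at most $b/(100T)$, and area at least $c\,ab/T^2$. In each box choose a $v$ that needs no more types than the average over that box. The disjoint union of the chosen networks has at most $CQT^2/(ab)$ types.

If $v'$ lies in the box of $v$, then $\|y\|_{v'}\le1.01\|y\|_v$ for all $y$, and $\|T(v-v')\|_{v'}\le0.02$. The network for $v$ therefore serves $v'$ as well. This proves Theorem 1(ii). ∎

## 4 Methods

The lower bound must apply to chains that may be reducible and may lose the target most of the time. We therefore use a bounded martingale in place of the variance. Throughout this section $\tau>0$.

### 4.1 A Martingale of Forecasts

Fix $v$ and index the walker by the number $n$ of updates. Put

$$Y_n=X_n-n\tau v,\qquad n_*=\lfloor T/\tau\rfloor,\qquad\rho=1-\tau/T .$$

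Let $\zeta$ be independent of the walker, with $\Pr(\zeta=n)=(1-\rho)\rho^n$ for $n\ge0$. Note that $\rho^{n_*}\ge\frac14$.

We work in complex $L^2$ of the standard Gaussian measure on $\mathbb R^2$, with norm $\|\cdot\|$. For $y\in\mathbb R^2$, let $\Phi(y)$ be the function

$$k\mapsto\exp\big(\mathrm i(k_1y_\parallel/a+k_2y_\perp/b)\big).$$

Multiplication by $\Phi(y)$ is an isometry, and

$$\Phi(y)\Phi(y')=\Phi(y+y'),\qquad\langle\Phi(y),\Phi(y')\rangle=e^{-\|y-y'\|_v^2/2}. \tag{6}$$

Let $u_i=\mathbb E\,\Phi(Y_\zeta)$ for the walker started in type $i$ at the origin. Then $|u_i|\le1$ pointwise. Define the *forecast*

$$U_n=\Phi(Y_n)\,u_{S_n}.$$

**Lemma 2.** *For any stopping times $0=n_0\le n_1\le\dots\le n_*$ of the walker,*

$$\mathbb E\sum_k\ \max_{n_k\le n\le n_{k+1}}\|U_n-U_{n_k}\|^2\le16 .$$

*Proof.* Let $H_n$ be the conditional expectation of $\Phi(Y_\zeta)$ given $\min(\zeta,n)$ and the path up to $n$. This is a martingale of norm at most 1. By orthogonality of increments and Doob's inequality, the expectation with $H$ in place of $U$ is at most 4.

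On the event $\zeta\ge n_*$, the Markov property and the memorylessness of $\zeta$ give $H_n=U_n$ for all $n\le n_*$. This event is independent of the path and has probability at least $\frac14$. ∎

### 4.2 Tuned Types

Put $\eta=\varepsilon/60$ and $\gamma=\eta^3/32$. Call type $i$ *tuned to $v$* if $\|u_i\|\ge\eta$.

**Lemma 3.** *If $i$ is tuned, then for every $y$,*

$$\gamma\min(1,\|y\|_v)\le\|\Phi(y)u_i-u_i\|\le\|y\|_v .$$

*Proof.* We may assume $r=\|y\|_v>0$. Then $\Phi(y)=e^{\mathrm irZ}$ with $Z$ standard normal. The upper bound follows from $|e^{\mathrm irZ}-1|\le r|Z|$.

If $|e^{\mathrm irZ}-1|\le\theta\min(1,r)$, then $Z$ is within $2\theta\min(1,1/r)$ of a multiple of $2\pi/r$. The density of $Z$ modulo $2\pi/r$ is at most $1+r$, so this event has probability at most $8\theta$. Take $\theta=\eta^2/16$. The integral of $|u_i|^2$ outside the event is then at least $\eta^2/2$, which gives the lower bound. ∎

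In particular, suppose that the walker has the same tuned type at updates $n<n'$, and let $(p,\ell)$ be the resulting loop. Then

$$\|U_{n'}-U_n\|\ge\gamma\min(1,\|p-\ell v\|_v). \tag{7}$$

Call $n\le n_*$ a *hit* if $\|Y_n\|_v\le2$. Let $\nu$ be the first update at which the walker's type is not tuned. Let $\mathcal E$ be the event that at least $\varepsilon T/(4\tau)$ hits occur before $\nu$.

**Lemma 4.** *If the score at $v$ exceeds $\varepsilon$, then $\Pr(\mathcal E)\ge\varepsilon/8$ for some initial distribution.*

*Proof.* If $\|X_t-tv\|_v\le1$ at time $t\le T$, then $\lfloor t/\tau\rfloor$ is a hit. So some initial distribution gives at least $\varepsilon T/\tau$ hits in expectation. On $\{\nu\le n_*\}$, (6) and the strong Markov property give

$$\eta>\|U_\nu\|\ge\langle U_\nu,\Phi(0)\rangle\ge\frac{\tau}{4e^2T}\,\mathbb E\big[\#\{\text{hits }n\ge\nu\}\mid\text{path up to }\nu\big].$$

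Since $4e^2<30$, the expected number of hits before $\nu$ is at least $\varepsilon T/(2\tau)$. This number never exceeds $2T/\tau$, and the claim follows. ∎

**Lemma 5.** *Each type is tuned to a random velocity with probability at most $Cab/T^2$.*

*Proof.* Start two independent walkers in type $i$ at the origin, with independent times $\zeta,\zeta'$. Put $x=X_\zeta-X'_{\zeta'}$ and $t=\tau(\zeta-\zeta')$. The law of $(x,t)$ does not depend on $v$, and by (6)

$$\|u_i\|^2=\mathbb E\,e^{-\|x-tv\|_v^2/2}.$$

We have $\Pr(|t|<\eta^2T/12)\le\eta^2/6+1/T\le\eta^2/3$. Choose $r$ with $e^{-r^2/2}=\eta^2/3$. If $i$ is tuned to $v$, it follows that

$$\Pr\big(|t|\ge\eta^2T/12,\ \|x-tv\|_v\le r\big)\ge\eta^2/3. \tag{8}$$

Now fix $(x,t)$ with $|t|\ge\eta^2T/12$, and let $v$ be random. The inequality $\|x-tv\|_v\le r$ is possible only if $|x|\ge|t|/4-ra\ge|t|/8$. It requires $|x_\perp|\le rb$, which has probability at most $8rb/|t|$. Given the direction, it confines the speed to an interval of length $2ra/|t|$. Its probability is therefore at most $Cab/T^2$. Integrating (8) over $v$ completes the proof. ∎

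## 5 Results

### 5.1 A Single Velocity

Even a network designed for one typical velocity needs order $Q$ types.

**Proposition 1.** *Let $\tau>0$ and $10\le b\le a\le cT$. There is a set of velocities of probability at most $\varepsilon/2$, independent of the network, outside which the following holds. Every excitatory network with score greater than $\varepsilon$ at $v$ has at least $cQ$ types tuned to $v$.*

*Proof.* Let $q$ be the number of tuned types, and use the initial distribution from Lemma 4. That lemma gives $q\ge1$.

We will *shorten* portions of the walker's path by deleting the part between two visits to the same cell, meaning the same type at the same site, until no cell repeats. A shortened path has the same endpoints as the original, and each of its steps is a step of the original.

**Case 1: $a^2/T>R$.** Here $s=R$, and the obstacle is the range. Since $a>\sqrt T$, we have $P_2\le(T/b^2)^{1/4}\le\max(1,P_1)$. It suffices to prove $q\ge cP_1/R$, so we may assume $qR\le P_1$.

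By Lemma 1(a), there is $\kappa=\kappa(\varepsilon)\in(0,1]$ such that, outside a set of velocities of probability $\varepsilon/2$,

$$|p_\perp|>\kappa/P_1\qquad\text{for all }p\in\Gamma\text{ with }0<|p|\le P_1. \tag{9}$$

Put $\lambda=\gamma\kappa/(2bP_1)$. Divide the updates up to $n_*$ into epochs, starting a new epoch whenever $U$ has moved by at least $\lambda$ from its value at the start of the current one. By Lemma 2, the number $J$ of epochs satisfies

$$\mathbb EJ\le1+16/\lambda^2\le CT/P_1 .$$

By Markov's inequality and Lemma 4, some path in $\mathcal E$ has $J\le CT/P_1$. Fix this path.

Within an epoch, any two forecasts differ by less than $2\lambda$. By (7) and (9), no tuned type is visited in one epoch at two distinct sites within distance $P_1$ of each other.

Shorten any portion of an epoch that precedes $\nu$. The result has fewer than $q$ steps. Otherwise its first $q+1$ cells would include two of the same type, at distinct sites at most $qR\le P_1$ apart. Allowing one step between consecutive epochs, we see that $|X_n-X_0|\le JqR$ for all $n\le n_*$ with $n<\nu$.

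The first and last hits before $\nu$ are at least $\varepsilon T/4-1$ apart in time. Their sites are therefore at least $\frac14(\varepsilon T/4-1)-4a\ge\varepsilon T/32$ apart. Hence $2JqR\ge\varepsilon T/32$, and $q\ge cP_1/R$.

**Case 2: $a^2/T\le R$.** Here $s=\max(\tau,a^2/T)$, and the obstacle is timing. Let $\theta\le1$ be a small constant and $K_1\ge1$ a large one, both depending only on $\varepsilon$. If $\theta P<K_1s$, then $q\ge1$ suffices. Otherwise put

$$N=\lfloor\theta P/\tau\rfloor,\qquad L=N\tau,\qquad D=\frac{64}{\varepsilon}\sqrt{\frac LT},\qquad\beta=\frac{2D}\gamma .$$

Then $L\ge\theta P/2\ge K_1a^2/(2T)$, and $L\le P\le\sqrt T$. Taking $K_1$ and $T$ large gives

$$16a\beta\le\min(a,L). \tag{10}$$

Apply Lemma 1(b) with $\delta=b\beta$ and $\delta'=a\beta$. The probability that some loop has $p\ne0$, $\ell\le L$ and $\|p-\ell v\|_v\le\beta$ is at most

$$C\min\big\{(L/P_1)^{3/2},(L/P_2)^2\big\}\le C\theta^{3/2},$$

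where $C$ does not depend on $\theta$. Choose $\theta$ to make this at most $\varepsilon/2$, and exclude these velocities.

*A quiet block.* Consider the first $\lceil\varepsilon T/(8L)\rceil$ blocks of updates $[kN,(k+1)N]$. They end before $n_*$, and on $\mathcal E$ they end before $\nu$. Apply Lemma 2 once to these blocks and once to single updates. The two sums have total expectation at most 32. By Lemma 4, their total is at most $512/\varepsilon$ on some path in $\mathcal E$. On this path, one block $I=[n_0,n_0+N]$ satisfies

$$\max_{n\in I}\|U_n-U_{n_0}\|^2+\sum_{n=n_0}^{n_0+N-1}\|U_{n+1}-U_n\|^2\le D^2. \tag{11}$$

Suppose that a type occurs twice in $I$, giving a loop $(p,\ell)$. By (7), (11) and $\beta<1$, we have $\|p-\ell v\|_v\le\beta$. Our choice of $v$ forces $p=0$, and then $\ell\le4a\beta$. So within $I$ each type is used at one site only, and during a time span of at most $4a\beta$.

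*Counting the cells in the block.* Let $w=\lfloor\min(a,L)/\tau\rfloor$. By (10), $8a\beta\le w\tau\le a$. Take the windows $[n_0+2kw,\,n_0+(2k+1)w]$ contained in $I$. There are at least $N/(4w)$ of them. They are separated by time at least $w\tau>4a\beta$, so no type occurs in two windows. Shorten the path in each window. The shortened paths together have at most $q$ steps.

Now consider

$$G_n=\Phi(n\tau v)U_n=\Phi(X_n)u_{S_n},$$

which depends only on the cell occupied. By Lemma 3 and (11), across a window $[n,n+w]$,

$$\|G_{n+w}-G_n\|\ge\|\Phi(w\tau v)U_n-U_n\|-2D\ge\frac{\gamma w\tau}{4a}-\gamma\beta\ge\frac{\gamma w\tau}{8a}.$$

Across a single update,

$$\|G_{n+1}-G_n\|\le\|U_{n+1}-U_n\|+\tau/a .$$

Since $G$ depends only on the cell, its increments telescope along the shortened paths. Summing over the windows and using Cauchy–Schwarz with (11), we obtain

$$\frac{\gamma L}{32a}\le D\sqrt q+\frac{q\tau}a .$$

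One of the terms on the right is at least half the left side. Thus

$$q\ge c\min(LT/a^2,\ L/\tau)=cL/s\ge cP/s. \qquad∎$$

### 5.2 All Velocities

We now prove Theorem 1(i). Let $\tau>0$, and suppose that the average score is at least $2\varepsilon$. The score then exceeds $\varepsilon$ on a set of velocities of probability at least $\varepsilon$. By Proposition 1, a set of probability at least $\varepsilon/2$ has $cQ$ or more tuned types. Counting tuned types also by Lemma 5 gives

$$\tfrac\varepsilon2\,cQ\le\mathbb E\,\#\{\text{types tuned to }v\}\le M\cdot C\,ab/T^2 .$$

Renaming $\varepsilon$ proves the claim for $\tau>0$, with constants independent of $\tau$.

For a network of the form (2), the Euler scheme with a sufficiently small step is an excitatory network of the form (1), with the same $M$ and $R$. As the step tends to zero, its law at each time converges in total variation. By Fatou's lemma its average score is eventually at least $\varepsilon/2$. Since $Q$ is continuous at $\tau=0$, the bound passes to the limit. ∎

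The lower bound also applies to a target that wanders, as it does under the prior of Burgi *et al.*, provided its own spread fits within the tolerances. Suppose its position is $tv+W_t$, with $\mathbb E\|W_t\|_v^2\le1$ for $t\le T$. By Chebyshev's inequality, an average score of $\varepsilon$ for this target gives an average score of at least $\varepsilon/2$ for the straight target, once $a$ and $b$ are multiplied by $1+\sqrt{2/\varepsilon}$. Only the constants change.

### 5.3 Position and Direction

Fix $b\ge10$ and let $T$ grow. Taking $a=b$ asks the network to predict position. Taking $a$ to be a small fixed multiple of $T$ asks it to predict the line of motion, with speed correct only to a fixed fraction. Theorem 1 gives the following orders.

| Task | Time step | Range | Optimal cells per column |
|---|---|---|---|
| Position | $T^{-1/3}\le\tau\le1$ | any | $T^{5/2}\tau^{-1/2}$ |
| Position | $T^{-1}\le\tau\le T^{-1/3}$ | any | $T^{7/3}\tau^{-1}$ |
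| Position | $0\le\tau\le T^{-1}$ | any | $T^{10/3}$ |
| Direction | any | $R$ | $T+T^{4/3}/R$ |

For comparison, consider upwind differences in continuous time on a mesh refined $m$ times in each direction. The variance at time $T$ is of order $T/m$. The position task then needs $m$ of order $T$, which means $T^2$ cells per velocity and $T^4$ in all.

### 5.4 Inhibition

Removing the sign constraint replaces the factor $Q$ by at most a squared logarithm.

**Proposition 2.** *Let $10\le b\le a\le T$ and $0\le\tau\le1$, and allow signed weights and activities. There is a network with $R=1$ and*
$$M\le C\,T^2\log^2T/(ab)$$
*that conserves total activity and never increases the sum of squared activities. For every $v\in V$ it has an initial activity with the following property. At every time $t\le T$, the column sums are within $T^{-2}$, in $\ell^2(\Gamma)$, of a probability distribution that gives mass at least $1-\varepsilon$ to $\{x:\|x-tv\|_v\le1\}$.*

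This set contains $O(T^2)$ sites, so the activity in it is at least $1-\varepsilon-O(1/T)$. The construction is the classical method of shifting and projecting piecewise polynomials (van Leer 1977; see also Morton *et al.* 1988). We verify the required estimate in the Appendix.

## 6 Discussion

Theorem 1 says how far an excitatory prediction stage can be improved by adding cells and rewiring them. At a fixed positional tolerance, $M$ cells per column can bridge an occlusion of duration of order $M^{2/5}$ with unit time steps. In continuous time they can bridge only order $M^{3/10}$.

Burgi *et al.* passed to continuous time in order to obtain local connections. The theorem separates the costs of these two choices. For predicting position, locality costs only a constant factor, while continuous time costs a factor $T^{5/6}$. For predicting direction, the time step costs only a constant factor, while locality costs $T^{1/3}$. These are statements about growth. We have not optimized the constants and draw no numerical conclusion about their simulations.

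The assumptions matter. Proposition 2 shows this for the signs of the weights. Identical columns matter too, at least for $\tau=1$. For each velocity $v$ in a net, take the lattice generated by $v$ and its quarter turn. Represent each of its points $y$ by a cell in the nearest column, and connect $y$ to $y+v$. This network is excitatory and local, and it follows every target with $O(T^2/(ab))$ cells per column. Its wiring, however, varies from site to site.

Finally, the full model of Burgi *et al.* normalizes each column by inhibition, and our lower bound does not cover that operation. Whether this restricted form of inhibition can recover the saving of Proposition 2 is a question we leave open.

## Appendix

**Proof of Lemma 1.** (a) For fixed $p\ne0$, we have $\Pr(|p_\perp|\le\delta)\le\delta/|p|$. Also $\sum_{0<|p|\le L}|p|^{-1}\le CL$. The same estimates hold for the dual lattice $\Gamma^*$, and with $p_\parallel$ in place of $p_\perp$.

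(b) Such a loop has $|p|\le3L$ and $p_\perp=\xi_\perp$. Part (a) therefore gives the bound $CL\delta$, which settles the case $\delta'>\frac14$.

If $\delta'\le\frac14$, then $|\xi|\le|p|/2$, so $|p|\le\ell\le6|p|$. For each $p$ there are at most $6|p|/\tau$ possible durations. Given the direction of $v$, each confines the speed to an interval of length at most $2\delta'/|p|$. Thus $p$ contributes probability at most $C(\delta/|p|)(\delta'/\tau)$. Summing over $p$ gives $CL\delta\delta'/\tau$.

(c) Let $\tau>0$. The lattice

$$\mathcal L=\big\{\big((p-\ell v)_\parallel/\delta',\ p_\perp/\delta,\ \ell/L\big):p\in\Gamma,\ \ell\in\tau\mathbb Z\big\}$$

has dual

$$\mathcal L^*=\big\{\big(\delta'm_\parallel,\ \delta m_\perp,\ L(m\cdot v+j/\tau)\big):m\in\Gamma^*,\ j\in\mathbb Z\big\}.$$

The transference theorem of Banaszczyk (1993) states that the covering radius of a lattice in $\mathbb R^d$, multiplied by the length of the shortest nonzero dual vector, is at most $d/2$. If $\mathcal L^*$ has no nonzero vector shorter than 2, every translate of $[-1,1]^3$ therefore meets $\mathcal L$. Translates whose centre has third coordinate 2 give the conclusion.

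A nonzero dual vector shorter than 2 has

$$0<|m|\le2/\delta,\qquad|m_\parallel|\le2/\delta',\qquad|m\cdot v+j/\tau|\le2/L .$$

For $j=0$ this requires $|m_\parallel|\le8/L$. By the argument for (a), the total probability is at most $C/(L\delta)$.

For $j\ne0$, fix the direction of $v$. There are at most $C/(\delta\delta')$ choices of $m$. Since $2/L\le1/(2\tau)$, we must have $|j|\le\tau|m_\parallel|$. Each such $j$ confines the speed to an interval of length $4/(L|m_\parallel|)$. The total probability is at most $C\tau/(L\delta\delta')$.

For $\tau=0$, apply the result with time step $\delta'$. ∎

**Proof of Proposition 2.** Fix one velocity $v$ from each box of Section 3. Let $\Pi$ be the orthogonal projection in $L^2(\mathbb R^2)$ onto functions that are polynomials of degree less than $m$ on each Voronoi hexagon of $\Gamma$. For $\tau>0$, let $A$ be translation by $\tau v$, and use the update $g\mapsto\Pi Ag$.

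This update preserves integrals and does not increase the $L^2$ norm. It couples only adjacent hexagons, because $|\tau v|\le\frac12<1/\sqrt3$. On a hexagon, choose an orthonormal basis of the polynomials whose members all have the same integral. Take as activities the coefficients multiplied by that integral. This gives a network of the form (1) with $O(m^2)$ types, whose column sums are the integrals of $g$ over the hexagons.

Let $f$ be a centred Gaussian density with mass at least $1-\varepsilon$ in the disc of radius 5. Put $f_n=f(\cdot-n\tau v)$ and $r_n=f_n-\Pi f_n$, and start from $g_0=\Pi f$. The error $e_n=g_n-\Pi f_n$ satisfies $e_0=0$ and

$$e_{n+1}=\Pi Ae_n-\Pi(A-I)r_n. \tag{A1}$$

Markov's inequality on a convex body (Wilhelmsen 1974) gives $\sup|\nabla\varphi|\le Cm^2\sup|\varphi|$ for polynomials of degree less than $m$ on a hexagon. Consequently $\sup|\varphi|\le Cm^2\|\varphi\|_2$. Extending $\varphi$ by zero, we get

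$$\|(A^*-I)\varphi\|_1\le Cm^4\tau\|\varphi\|_2 .$$

Apply Cauchy's estimate on complex discs of radius 2 along lines through a site $x$. It shows that the Taylor polynomial of $f_n$ approximates $f_n$ on the hexagon at $x$ to within $C3^{-m}e^{-c|x-n\tau v|^2}$. The same bound, multiplied by $Cm^2$, holds for $|r_n|$ there. By duality and summation over hexagons,

$$\|\Pi(A-I)r_n\|_2\le C\tau m^63^{-m}.$$

Hence (A1) gives $\|e_n\|_2\le CTm^63^{-m}\le T^{-2}$ for $n\tau\le T$, with $m=\lceil C\log T\rceil$.

Hexagons have area less than 1, so the column sums are within $T^{-2}$ in $\ell^2$ of the hexagon masses of $f_n$. For $n=\lfloor t/\tau\rfloor$, at least $1-\varepsilon$ of that mass is at sites within distance $6.25$ of $tv$. As in Section 3, this serves every velocity in the box. The union over boxes has the stated size.

For small $\tau>0$ the weights are polynomials in $\tau$, being integrals of polynomials over polygons whose vertices move linearly. Their derivatives at zero define a signed network of the form (2). The updates converge to its semigroup, and the estimates, being uniform in $\tau$, pass to the limit. ∎
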